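# FKG INEQUALITIES ON THE CONE OF POSITIVE-DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

Let $W$ be an $n\times n$ Wishart matrix with $\nu>n-1$ degrees of freedom, and let $\preccurlyeq$ be the Loewner order. We prove that

$$\mathbb P(W\in U_1\cap U_2)\ge \mathbb P(W\in U_1)\,\mathbb P(W\in U_2)$$

for all increasing sets $U_1$ and $U_2$ such that the inverses of the matrices in $U_1$ form a convex set. In particular, the FKG inequality holds for the orthants $\{W\succcurlyeq A\}$, $A\succcurlyeq 0$, and for distribution functions on the cone. For $n\ge2$ it fails for general increasing sets, even when both are convex.

We obtain a similar inequality, with a convexity condition on both sets, for the heat kernel of the symmetric space of positive-definite matrices. The proofs use a diffusion process whose action on the row covariance of a Gaussian matrix can be transferred to the column covariance. As applications, we extend the Gaussian correlation inequality to matrix-variate $t$ distributions, and we extend Kimball's inequality to the Roy and Lawley–Hotelling tests with independent noncentral hypothesis matrices.

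**1. Introduction.** Much of what is known about positive dependence in multivariate analysis rests on the inequality of Fortuin, Kasteleyn and Ginibre (1971). It asserts that increasing functions on a distributive lattice are positively correlated under any probability measure which is multivariate totally positive of order 2 (MTP$_2$).

Applications to random matrices have usually gone through the eigenvalues. Dykstra and Hewett (1978) proved that the ordered eigenvalues of a Wishart matrix with identity covariance are associated. Dykstra (1979) and Perlman and Olkin (1980) obtained related results on invariant tests. Wang (2026) combined the association of eigenvalues with averaging over the orthogonal group in his proof of a product inequality for principal minors. In arguments of this kind, at least one of the two functions depends only on the spectrum.

In the last section of his paper on higher-order FKG inequalities, Richards (2004) takes up two themes. First, he proposes the indicator functions of orthants, and the distribution functions obtained by mixing them, as the test class for inequalities of FKG-type. Second, he conjectures, without fixing their form, that such inequalities exist in the setting of Selberg's (1956) point-pair invariant kernels on Riemannian spaces, and he singles out the space of positive-definite matrices. Taken together, these suggest a definite question, which to our knowledge has not been considered:

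*Does the FKG inequality hold for distribution functions on the cone of positive-definite matrices, under the Wishart kernel and under the heat kernel?*

We show that it does. We also determine how far the test class can be enlarged by convexity conditions in the Wishart case.

Let $\Omega$ be the cone of real positive-definite $n\times n$ matrices, and write $A\preccurlyeq B$ if $B-A$ is positive semidefinite. A function $f$ on $\Omega$ is *increasing* if $f(A)\le f(B)$ whenever $A\preccurlyeq B$, and a set is increasing if its indicator function is. Decreasing functions and sets are defined likewise. Throughout, sets and functions on $\Omega$ are Lebesgue measurable, and "positively correlated" means that the covariance is nonnegative.

For real $\nu>n-1$ and $\Sigma\in\Omega$, the Wishart distribution $\mathcal W_n(\nu,\Sigma)$ has density proportional to

$$\det(\Sigma^{-1}W)^{\nu/2}\exp\bigl(-\tfrac12\operatorname{tr}\Sigma^{-1}W\bigr) \tag{1.1}$$

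with respect to the invariant measure $(\det W)^{-(n+1)/2}\,dW$. The kernel (1.1) is *point-pair invariant*: it is unchanged when $(\Sigma,W)$ is replaced by $(T\Sigma T',TWT')$ with $T$ nonsingular.

The MTP$_2$ condition has no meaning here, because two symmetric matrices have a least upper bound only if they are comparable [Kadison (1951)]. Its place is taken by convexity. For $U\subseteq\Omega$ put $U^{-1}=\{W^{-1}:W\in U\}$. By taking complements and inverses, we obtain four convexity conditions on an increasing set $U$:

(a) $U^{-1}$ is convex;

(b) $\Omega\setminus U$ is convex;

(c) $U$ is convex;

(d) $(\Omega\setminus U)^{-1}$ is convex.

Every orthant $U_A=\{W\in\Omega:W\succcurlyeq A\}$ with $A\succcurlyeq0$ satisfies (a), since

$$W\succcurlyeq A\quad\Longleftrightarrow\quad A^{1/2}W^{-1}A^{1/2}\preccurlyeq I. \tag{1.2}$$

So does every intersection of such orthants. Our main result is the following.

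THEOREM 1.1. *Let $W\sim\mathcal W_n(\nu,\Sigma)$, where $\nu>n-1$ is real, and let $U$ be an increasing set satisfying* (a). *Then, for every bounded increasing function $g$,*

$$\operatorname{Cov}\bigl(1_U(W),g(W)\bigr)\ge0. \tag{1.3}$$

By a *distribution function* we mean a function $F(W)=\lambda\{A:A\preccurlyeq W\}$, where $\lambda$ is a finite measure on the positive semidefinite matrices.

COROLLARY 1.2. *Let $W$ and $g$ be as in Theorem* 1.1, *and let $F_1,\ldots,F_k$ be distribution functions. Then $\operatorname{Cov}(F_1(W),g(W))\ge0$ and $\mathbb E\prod_jF_j(W)\ge\prod_j\mathbb EF_j(W)$. In particular, for $A,B\succcurlyeq0$,*

$$\begin{aligned}\mathbb P(W\succcurlyeq A,\ W\succcurlyeq B)&\ge\mathbb P(W\succcurlyeq A)\,\mathbb P(W\succcurlyeq B),\\ \mathbb P(A\preccurlyeq W\preccurlyeq B)&\le\mathbb P(W\succcurlyeq A)\,\mathbb P(W\preccurlyeq B).\end{aligned}\tag{1.4}$$

The closest earlier result is the Gaussian correlation inequality of Royen (2014). For integer $\nu$, it implies that two increasing sets are positively correlated if both satisfy (b). It therefore concerns upper bounds on $W$, whereas Theorem 1.1 concerns lower bounds and allows the second function to be any increasing function. The next result shows that no other combination of the four conditions will do.

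THEOREM 1.3. *Let $n\ge2$, $\nu>n-1$ and $W\sim\mathcal W_n(\nu,\Sigma)$. There exist an increasing set $U_1$ satisfying* (c) *and* (d), *and an increasing set $U_2$ satisfying* (b), (c) *and* (d), *such that*

$$\mathbb P(W\in U_1\cap U_2)<\mathbb P(W\in U_1)\,\mathbb P(W\in U_2). \tag{1.5}$$

*Suppose further that $\nu$ is an integer, and impose at most one of the conditions* (a)–(d) *on each of two increasing sets. These hypotheses guarantee positive correlation if and only if one of them is* (a) *or both are* (b).

Next we give $\Omega$ the Riemannian metric $\operatorname{tr}[(W^{-1}dW)^2]$, with Laplace–Beltrami operator $\Delta$.

THEOREM 1.4. *Let $W$ be distributed according to the heat kernel of $\Delta$, at any time $t>0$ and with any pole. If each of two increasing sets satisfies* (a) *or* (b), *then the sets are positively correlated. In particular,* (1.4) *holds, and any two distribution functions are positively correlated.*

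The proof of Theorem 1.1 applies to a class of functions which also contains the Gaussian measures of symmetric convex sets, regarded as functions of a covariance matrix. With Royen's theorem, this yields the following result.

THEOREM 1.5. *Let $p>(n+m-1)/2$, and let $\sigma$ be the probability measure on $\mathbb R^{n\times m}$ with density proportional to $\det(I+XX')^{-p}$. If $K$ and $L$ are convex and symmetric about the origin, then*

$$\sigma(K\cap L)\ge\sigma(K)\,\sigma(L).$$

When $n=1$ or $m=1$, this follows from the argument of Eskenazis, Nayar and Tkocz (2018) for scalar mixtures of Gaussian measures. In general the mixing variable is an inverse Wishart matrix, which by Theorem 1.3 is not associated.

In Section 2 we set up the calculus on $\Omega$ and introduce the class of test functions. In Section 3 we prove Theorem 1.1 by the method of diffusion processes. Section 4 contains the proof of Theorem 1.3. In Section 5 we treat the heat kernel and compositions of kernels. Section 6 gives applications, among them Theorem 1.5, and Section 7 closes with remarks on extensions.

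**2. The cone of positive-definite matrices.** We work with $V=W^{-1}$. Inversion reverses the Loewner order, so the increasing sets satisfying (a) correspond to the decreasing convex sets.

Equip the symmetric $n\times n$ matrices with the inner product $\operatorname{tr}(EF)$, and let $\{E_\alpha\}$ be an orthonormal basis. The gradient $\nabla$ and the divergence refer to this inner product. For $h,k\in C^1(\Omega)$, define

$$\Gamma(h,k)(V):=\operatorname{tr}\bigl(V\,\nabla h(V)\,V\,\nabla k(V)\bigr).$$

LEMMA 2.1. *If $h,k\in C^1(\Omega)$ are decreasing, then*

$$\Gamma(h,k)\ge0\qquad\text{and}\qquad\Gamma(h,h)^{1/2}\le-\operatorname{tr}(V\nabla h).$$

PROOF. The matrices $A=-V^{1/2}\nabla h\,V^{1/2}$ and $B=-V^{1/2}\nabla k\,V^{1/2}$ are positive semidefinite. Hence $\operatorname{tr}(AB)\ge0$ and $\operatorname{tr}(A^2)\le(\operatorname{tr}A)^2$. □

For $c\in\mathbb R$ and $\Psi\succcurlyeq0$, define

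$$Gh(V):=\sum_\alpha d^2h(V)\bigl[V^{1/2}E_\alpha V^{1/2},V^{1/2}E_\alpha V^{1/2}\bigr]+\operatorname{tr}\bigl((cV+\Psi)\nabla h(V)\bigr). \tag{2.1}$$

By Parseval's identity,

$$G(hk)=h\,Gk+k\,Gh+2\Gamma(h,k) \tag{2.2}$$

and, for symmetric $A$,

$$Ge^{-\operatorname{tr}AV}=\bigl[\operatorname{tr}(AVAV)-c\operatorname{tr}(AV)-\operatorname{tr}(A\Psi)\bigr]e^{-\operatorname{tr}AV}. \tag{2.3}$$

The operator $G$ and the following symmetry are known; see O'Connell [(2021), Sections 2 and 6]. We include the calculation to fix the constants.

LEMMA 2.2. *Let $\nu\in\mathbb R$, $c=(n+1-\nu)/2$ and*

$$\rho(V)=(\det V)^{-(\nu+n+1)/2}\exp(-\operatorname{tr}\Psi V^{-1}).$$

*Then $\rho\,Gh=\operatorname{div}(\rho\,V\nabla h\,V)$ for $h\in C^2(\Omega)$. Consequently, for $k\in C^1(\Omega)$ with compact support,*

$$\int k\,Gh\,\rho\,dV=-\int\Gamma(h,k)\,\rho\,dV. \tag{2.4}$$

PROOF. On symmetric matrices the map $E\mapsto TET'$ has determinant $(\det T)^{n+1}$. Differentiating at $T=I$, we see that $E\mapsto BE+EB'$ has trace $(n+1)\operatorname{tr}B$. Therefore

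$$\operatorname{div}(V\nabla h\,V)=\sum_\alpha d^2h[E_\alpha,VE_\alpha V]+(n+1)\operatorname{tr}(V\nabla h).$$

The map $E\mapsto VEV$ is the square of the self-adjoint map $E\mapsto V^{1/2}EV^{1/2}$. By cyclicity of the trace, the sum above equals the sum in (2.1). Finally,

$$\operatorname{tr}(\nabla\log\rho\cdot V\nabla h\,V)=-\tfrac12(\nu+n+1)\operatorname{tr}(V\nabla h)+\operatorname{tr}(\Psi\nabla h).$$

Adding the two displays gives the first assertion, and (2.4) follows by integration by parts. □

Two choices of parameters will be used.

- If $\nu>n-1$ and $\Psi\in\Omega$, then $\rho\,dV$ normalizes to a probability measure $\mu_{\nu,\Psi}$. This is the law of $W^{-1}$ for $W\sim\mathcal W_n(\nu,(2\Psi)^{-1})$. The condition $\nu>n-1$ is equivalent to $c<1$.
- If $\nu=0$ and $\Psi=0$, then $\rho\,dV$ is the Riemannian volume. Since $V\nabla h\,V$ is the Riemannian gradient, $G=\Delta$.

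We quote two results on Gaussian measures. "Symmetric," applied to a convex set, always means symmetric about the origin.

THEOREM 2.3 [Anderson (1955)]. *Let $X$ and $Y$ be centered Gaussian vectors in $\mathbb R^d$ with $\operatorname{Cov}X\preccurlyeq\operatorname{Cov}Y$. Then $\mathbb P(X\in K)\ge\mathbb P(Y\in K)$ for every closed symmetric convex set $K$.*

THEOREM 2.4 [Royen (2014)]. *Let $X$ be a centered Gaussian vector in $\mathbb R^d$. Then $\mathbb P(X\in K\cap L)\ge\mathbb P(X\in K)\,\mathbb P(X\in L)$ for all closed symmetric convex sets $K$ and $L$.*

Theorem 2.4 is not used in the proofs of Theorems 1.1 and 1.4.

The letters $Z,Z_1,Z_2,\ldots$ will denote independent matrices of independent standard normal variables. For $m\ge1$ and a symmetric convex set $K\subseteq\mathbb R^{n\times m}$, define

$$\gamma_K(V):=\mathbb P(V^{1/2}Z\in K),\qquad V\in\Omega.$$

The boundary of a convex set is Lebesgue null, so we may always take $K$ closed.

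Let $\mathcal M$ be the smallest convex cone of bounded functions on $\Omega$ which contains every $\gamma_K$, for every $m$, and is closed under uniformly bounded almost-everywhere convergence of sequences. Under an absolutely continuous measure, nonnegativity of a covariance passes from the functions $\gamma_K$ to all of $\mathcal M$, one argument at a time, by dominated convergence.

LEMMA 2.5. (i) *If $C\subseteq\Omega$ is decreasing and convex, then $1_C\in\mathcal M$.*

(ii) *Let $K\subseteq\mathbb R^{n\times m}$ be closed, symmetric and convex. If $N$ is a random $k\times m$ matrix independent of the $n\times k$ matrix $Z$, then $V\mapsto\mathbb P(V^{1/2}ZN\in K)$ belongs to $\mathcal M$.*

PROOF. (i) For $m\ge n$, let

$$K_m=\{X\in\mathbb R^{n\times m}:m^{-1}XX'\preccurlyeq A\text{ for some }A\in C\}. \tag{2.5}$$

This set is symmetric. It is convex because $C$ is convex and, for $0\le s\le1$ and $X=sX_1+(1-s)X_2$,

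$$sX_1X_1'+(1-s)X_2X_2'-XX'=s(1-s)(X_1-X_2)(X_1-X_2)'\succcurlyeq0.$$

Since $C$ is decreasing, $\gamma_{K_m}(V)=\mathbb P(m^{-1}V^{1/2}ZZ'V^{1/2}\in C)$. By the law of large numbers, this tends to $1_C(V)$ for every $V$ outside the null set $\partial C$.

(ii) The function in question is $\mathbb E\gamma_{K(N)}(V)$, where $K(N)=\{X:XN\in K\}$ is symmetric and convex. Let $N_1,N_2,\ldots$ be independent copies of $N$. By the strong law and Fubini's theorem, almost every realization of $j^{-1}\sum_{i\le j}\gamma_{K(N_i)}$ converges to this function almost everywhere. □

**3. Diffusion processes.** Herbst and Pitt (1991) derive positive correlations from two properties of a diffusion: its carré du champ is nonnegative on pairs of increasing functions, and its semigroup preserves monotonicity. Lemma 2.1 gives the first property. In view of Theorem 1.3, the argument cannot succeed for all monotone functions. We show that the functions $\gamma_K$ do remain monotone, by expressing their evolution through a process which acts on the $m$ columns and does not involve $V$.

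Fix $m$ and $c$. Let $B_t$ be an $m\times m$ matrix of independent standard Brownian motions, independent of the $Z_i$. Let $Y_t$ solve the linear Itô equation

$$dY_t=Y_t\Bigl(\tfrac1{\sqrt2}\,dB_t+\bigl(\tfrac c2-\tfrac m4\bigr)dt\Bigr),\qquad Y_0=I.$$

As for any such linear equation, $Y_t$ is invertible and $\sup_{s\le t}\|Y_s\|$ has moments of all orders. Define

$$Q_t=Y_tY_t',\qquad R_t=\int_0^tQ_s\,ds.$$

This is the usual construction of Brownian motion with drift on positive-definite matrices; see Norris, Rogers and Williams (1986) and O'Connell (2021).

Since $dB\,dB'=mI\,dt$, Itô's formula gives

$$dQ=\tfrac1{\sqrt2}\,Y(dB+dB')Y'+cQ\,dt.$$

Thus, for a fixed symmetric matrix $S$,

$$d\operatorname{tr}(SQ_t)=c\operatorname{tr}(SQ_t)\,dt+dM_t,\qquad d\langle M\rangle_t=2\operatorname{tr}(SQ_tSQ_t)\,dt, \tag{3.1}$$

where $M$ is a martingale.

LEMMA 3.1. *If $c<1$, then almost surely $Q_t\to0$ and $R_t$ converges to a positive-definite matrix $R_\infty$.*

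PROOF. By (3.1), a diagonal entry $q_t$ of $Q_t$ has drift $cq_t\,dt$ and quadratic variation $2q_t^2\,dt$. Hence $\log q_t=\sqrt2\,w_t+(c-1)t$ for a standard Brownian motion $w$. So $\operatorname{tr}Q_t$ decays exponentially, almost surely. □

It is essential that the condition $c<1$ does not depend on $m$, because Lemma 2.5 requires arbitrarily large $m$.

PROPOSITION 3.2. *Let $c\in\mathbb R$, $\Psi\succcurlyeq0$ and $\varepsilon>0$, and let $K\subseteq\mathbb R^{n\times m}$ be compact, symmetric and convex. For $t\ge0$ and $V\in\Omega$, define*

$$u(t,V):=\mathbb P\bigl(V^{1/2}Z_1Q_t^{1/2}+\Psi^{1/2}Z_2R_t^{1/2}+\varepsilon Z_3\in K\bigr). \tag{3.2}$$

*Then:*

(i) *$u$ is of class $C^{1,2}$ and $\partial u/\partial t=Gu$;*

(ii) *$u(t,\cdot)$ is decreasing;*

(iii) *$\Gamma(u,u)^{1/2}\le nm$;*

(iv) *if $c<1$, then $u(t,V)\to\mathbb P(\Psi^{1/2}Z_2R_\infty^{1/2}+\varepsilon Z_3\in K)$ as $t\to\infty$, for every $V$.*

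PROOF. Given the Brownian path, the random matrix $X$ in (3.2) is centered Gaussian. For $\xi\in\mathbb R^{n\times m}$, the conditional variance of $\operatorname{tr}(\xi'X)$ is

$$\operatorname{tr}(\xi'V\xi Q_t)+\operatorname{tr}(\xi'\Psi\xi R_t)+\varepsilon^2\operatorname{tr}(\xi'\xi).$$

This is increasing in $V$. Applying Theorem 2.3 conditionally and taking expectations, we obtain (ii).

By Fourier inversion,

$$u(t,V)=\int_{\mathbb R^{n\times m}}a(\xi)\,\mathbb EJ_t(V,\xi)\,d\xi, \tag{3.3}$$

where

$$\begin{aligned}a(\xi)&=(2\pi)^{-nm}e^{-\varepsilon^2\operatorname{tr}(\xi'\xi)/2}\int_K\cos\operatorname{tr}(\xi'x)\,dx,\\ J_t(V,\xi)&=\exp\bigl(-\tfrac12\operatorname{tr}(\xi'V\xi Q_t)-\tfrac12\operatorname{tr}(\xi'\Psi\xi R_t)\bigr).\end{aligned}$$

Since $a$ is integrable and $0\le J_t\le1$, assertion (iv) follows from Lemma 3.1 and dominated convergence.

To prove (i), fix $V$ and $\xi$, and set

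$$S=\tfrac12\xi'V\xi,\qquad A_t=\tfrac12\xi Q_t\xi'.$$

By (3.1) and Itô's formula,

$$dJ_t=\bigl[\operatorname{tr}(SQ_tSQ_t)-c\operatorname{tr}(SQ_t)-\operatorname{tr}(A_t\Psi)\bigr]J_t\,dt-J_t\,dM_t.$$

Cyclicity of the trace gives

$$\operatorname{tr}(SQ_t)=\operatorname{tr}(A_tV),\qquad\operatorname{tr}(SQ_tSQ_t)=\operatorname{tr}(A_tVA_tV). \tag{3.4}$$

As a function of $V$, $J_t$ is a multiple of $e^{-\operatorname{tr}A_tV}$. Comparing with (2.3), we see that the drift of $J_t$ is exactly $GJ_t$, with $G$ acting on $V$. The stochastic integral has mean zero, because $J$ is bounded and $Q$ has moments of all orders. Therefore

$$\mathbb EJ_t=J_0+\int_0^t\mathbb E\,GJ_s\,ds. \tag{3.5}$$

Each $V$-derivative of $J_s$ is bounded by a polynomial in $\|\xi\|$ and $\|Q_s\|$, and $a$ has Gaussian decay. Hence we may differentiate (3.3) in $V$ under the integral and the expectation, and the derivatives are jointly continuous in $(t,V)$. Integrating (3.5) against $a$ now gives $u(t,V)=u(0,V)+\int_0^tGu(s,V)\,ds$, which is (i).

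Finally, replacing $V$ by $\lambda V$ in (3.2) has the same effect as replacing $Z_1$ by $\lambda^{1/2}Z_1$. Thus

$$u(t,\lambda V)=\int\theta(z)\phi_\lambda(z)\,dz,$$

where $\phi_\lambda$ is the $N(0,\lambda I)$ density on $\mathbb R^{nm}$, and $\theta$ takes values in $[0,1]$ and does not depend on $\lambda$. Differentiation at $\lambda=1$ yields

$$|\operatorname{tr}(V\nabla u)|\le\tfrac12\,\mathbb E\bigl|\operatorname{tr}(Z_1'Z_1)-nm\bigr|\le nm.$$

Together with (ii) and Lemma 2.1, this proves (iii). □

THEOREM 3.3. *Let $\mu=\mu_{\nu,\Psi}$, where $\nu>n-1$ and $\Psi\in\Omega$. If $f\in\mathcal M$ and $g$ is bounded and decreasing, then*

$$\int fg\,d\mu\ge\int f\,d\mu\int g\,d\mu. \tag{3.6}$$

*Moreover, with $c=(n+1-\nu)/2$, every closed symmetric convex set $K$ satisfies*

$$\int\gamma_K\,d\mu=\mathbb P(\Psi^{1/2}ZR_\infty^{1/2}\in K). \tag{3.7}$$

PROOF. Let $u$ be given by (3.2) with $c=(n+1-\nu)/2<1$, and suppose first that $g$ is smooth.

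The function $\ell(V)=\log(\operatorname{tr}V+\operatorname{tr}V^{-1})$ has compact sublevel sets in $\Omega$. Also $\Gamma(\ell,\ell)\le1$, because

$$V^{1/2}\nabla\ell\,V^{1/2}=\frac{V-V^{-1}}{\operatorname{tr}V+\operatorname{tr}V^{-1}}.$$

Choose a smooth function $\eta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put $\chi_r=\eta(\ell/r)$. By Proposition 3.2(i) and (2.4),

$$\int[u(t,\cdot)-u(0,\cdot)]\,g\chi_r\,d\mu=-\int_0^t\!\!\int\bigl[\chi_r\,\Gamma(u(s,\cdot),g)+g\,\Gamma(u(s,\cdot),\chi_r)\bigr]\,d\mu\,ds.$$

The first term in brackets on the right is nonnegative, by Proposition 3.2(ii) and Lemma 2.1. By Proposition 3.2(iii) and the Cauchy–Schwarz inequality, the second is at most $nm\|g\|_\infty\|\eta'\|_\infty/r$ in absolute value. Letting $r\to\infty$, we obtain

$$\int u(t,\cdot)\,g\,d\mu\le\int u(0,\cdot)\,g\,d\mu.$$

Now let $t\to\infty$. If $u_\infty$ denotes the constant in Proposition 3.2(iv), then

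$$u_\infty\int g\,d\mu\le\int u(0,\cdot)\,g\,d\mu. \tag{3.8}$$

The choices $g\equiv1$ and $g\equiv-1$ show that

$$u_\infty=\int u(0,\cdot)\,d\mu. \tag{3.9}$$

The matrices $V^{1/2}Z_1$ and $\Psi^{1/2}Z_2R_\infty^{1/2}$ have densities, and $\partial K$ is null. We may therefore let $\varepsilon\to0$ in (3.8) and (3.9). This gives (3.7), and (3.6) for $f=\gamma_K$, when $K$ is compact. A general closed $K$ is the increasing union of its intersections with balls.

To remove the smoothness assumption, let $k$ be a smooth probability density with compact support in $\Omega$, and put

$$g_\delta(V)=\int g(V+\delta E)\,k(E)\,dE.$$

These functions are smooth, decreasing and uniformly bounded on $\Omega$. As $\delta\to0$, they converge to $g$ at its Lebesgue points. Hence (3.6) holds for $f=\gamma_K$ and every bounded decreasing $g$, and therefore for every $f\in\mathcal M$. □

PROOF OF THEOREM 1.1. The matrix $V=W^{-1}$ has law $\mu_{\nu,\Psi}$ with $\Psi=\frac12\Sigma^{-1}$. The set $U^{-1}$ is decreasing and convex, so its indicator function lies in $\mathcal M$ by Lemma 2.5(i). The function $V\mapsto g(V^{-1})$ is decreasing. Thus (1.3) is a case of (3.6). □

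PROOF OF COROLLARY 1.2. A distribution function has the form $F=\int1_{U_A}\,d\lambda(A)$, so the first assertion follows from (1.2), (1.3) and Fubini's theorem. The product inequality follows by induction, with $g=F_2\cdots F_k$. For (1.4), take $U=U_A$ and $g=1_{U_B}$ or $g=-1_{\{W\preccurlyeq B\}}$. □

REMARK 3.4. (i) Several ingredients of this proof are known. The identity (3.4) is a rectangular form of the symmetry $\Delta_Ve^{-\operatorname{tr}AV}=\Delta_Ae^{-\operatorname{tr}AV}$ used by O'Connell [(2021), Section 5]. Formula (3.7) also follows from two published results: the matrix Dufresne identity of Rider and Valkó (2016), by which $R_\infty$ is inverse Wishart, and the row and column representations of the matrix $t$ distribution [Dickey (1967)]. What we need in addition is the finite-time formula (3.2), in which Anderson's theorem makes monotonicity visible.

(ii) For a single orthant $U_A$ with $A=aa'$ of rank one, (1.3) is elementary. The variable $\zeta=1/(a'W^{-1}a)$ is independent of $W-\zeta aa'$ [Muirhead (1982), Theorem 3.2.10], and $U_A=\{\zeta\ge1\}$. So Tchebycheff's inequality for monotone functions of one variable applies conditionally.

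**4. The role of convexity.** The counterexample is an orthant whose corner is an indefinite matrix.

PROOF OF THEOREM 1.3. The order and the conditions (a)–(d) are invariant under $W\mapsto TWT'$, so we may assume that $\Sigma=I$. Let $\widetilde W$ be the leading $2\times2$ submatrix of $W=(w_{ij})$, let $J=\operatorname{diag}(1,-1)$, and define

$$U_1=\{W:\widetilde W\succcurlyeq J\},\qquad U_2=\{W:w_{22}\ge1\}.$$

Both sets are increasing and convex. The set $U_2$ clearly satisfies (b), and it satisfies (d) because $V\mapsto(V^{-1})_{22}$ is convex.

To verify (d) for $U_1$, note that $\widetilde W^{-1}-J=\widetilde W^{-1}(J-\widetilde W)J$, whence

$$\det(\widetilde W^{-1}-J)=-\det(\widetilde W-J)/\det\widetilde W.$$

Both $\widetilde W-J$ and $\widetilde W^{-1}-J$ have positive $(2,2)$ entry. Therefore $W\notin U_1$ if and only if $\widetilde W^{-1}-J$ is positive definite. Now $\widetilde W^{-1}$ is a Schur complement in $V=W^{-1}$ (it is $V$ itself when $n=2$), and so it is a matrix-concave function of $V$. This gives (d).

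We have $\widetilde W\sim\mathcal W_2(\nu,I)$. Its density factorizes in the variables $w_{11}$, $w_{22}$ and $r=w_{12}/(w_{11}w_{22})^{1/2}$. These variables are therefore independent, with positive densities on $(0,\infty)$, $(0,\infty)$ and $(-1,1)$. The event $W\in U_1$ is $(w_{11}-1)(w_{22}+1)\ge w_{12}^2$, that is,

$$r^2\le\Bigl(1-\frac1{w_{11}}\Bigr)\Bigl(1+\frac1{w_{22}}\Bigr).$$

It follows that $\mathbb P(W\in U_1\mid w_{22})$ is strictly decreasing in $w_{22}$, which proves (1.5).

This example rules out every pair of hypotheses except those named in the theorem. A pair containing (a) is sufficient, by Theorem 1.1. Finally, let $\nu$ be an integer, and write $W=\nu^{-1}XX'$ with $X$ a centered Gaussian $n\times\nu$ matrix. If $U$ satisfies (b), then $\{W\notin U\}$ coincides almost surely with $\{X\in K_\nu\}$, where $K_\nu$ is the set (2.5) for $C=\Omega\setminus U$. By Theorem 2.4, two such events are positively correlated, and hence so are their complements. □

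**5. Point-pair invariant kernels.** Let $P_t=e^{t\Delta}$ be the heat semigroup on $\Omega$, and let $V_s$ be the corresponding Brownian motion. We use the standard facts that $V_s$ does not explode, that it has transition densities, and that $\Delta$ commutes with the isometry $V\mapsto V^{-1}$. Write $f^*(V)=-f(V^{-1})$, so that $f^*$ is decreasing whenever $f$ is, and put $\mathcal M^*=\{f^*:f\in\mathcal M\}$.

PROOF OF THEOREM 1.4. Take $c=(n+1)/2$ and $\Psi=0$ in Proposition 3.2, so that $G=\Delta$. Each function $u$ of the form (3.2) is a bounded solution of the heat equation which is decreasing in $V$. The same is true of $u^*$.

Let $v_1$ and $v_2$ be any two solutions of these kinds. By Itô's formula, each $v_i(t-s,V_s)$, $0\le s\le t$, is a bounded martingale. Thus

$$v_i(t,\cdot)=P_tv_i(0,\cdot). \tag{5.1}$$

By (2.2), the product of the two martingales has drift $2\Gamma(v_1,v_2)$, which is nonnegative by Lemma 2.1. The product is therefore a bounded submartingale, and

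$$P_t(f_1f_2)\ge P_tf_1\cdot P_tf_2 \tag{5.2}$$

for $f_i=v_i(0,\cdot)$. Letting $\varepsilon\to0$ and passing to the limits used in Section 3, we obtain (5.2) for all $f_1,f_2\in\mathcal M\cup\mathcal M^*$.

By Lemma 2.5(i), $-1_U\in\mathcal M^*$ if $U$ satisfies (a), and $1-1_U\in\mathcal M$ if $U$ satisfies (b). This proves the first assertion. The orthants $U_A$ satisfy (a), and the complement of $\{W\preccurlyeq B\}$ satisfies (b), so the remaining assertions follow as in Corollary 1.2. □

REMARK 5.1. Some restriction on the sets is needed here too, because of negative curvature. For $n=2$, write

$$V=e^\tau\begin{pmatrix}e^x\cosh z&\sinh z\\ \sinh z&e^{-x}\cosh z\end{pmatrix}.$$

The metric becomes $2(d\tau^2+dz^2+\cosh^2z\,dx^2)$, so

$$2\Delta=\partial_\tau^2+\partial_z^2+\tanh z\,\partial_z+(\cosh z)^{-2}\,\partial_x^2.$$

The functions $\tau\pm z$ are increasing, since

$$e^{\tau\pm z}=\inf_{s>0}\tfrac12(s,\pm s^{-1})\,V\,(s,\pm s^{-1})'.$$

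Yet, for Brownian motion started at $I$,

$$\operatorname{Cov}(\tau_t+z_t,\tau_t-z_t)=\operatorname{Var}\tau_t-\operatorname{Var}z_t=-\int_0^t\mathbb E(z_s\tanh z_s)\,ds<0.$$

Classical total positivity is preserved under composition of kernels, and our inequalities have an analogous property. Consider the following point-pair invariant Markov kernels on $\Omega$:

- the inverse Wishart kernels $V\mapsto\mu_{\nu,V}$, for real $\nu>n-1$;
- the Wishart kernels $V\mapsto\mathcal W_n(k,V)$, for integer $k\ge n$;
- the heat kernels $P_t$, for $t>0$.

THEOREM 5.2. *Let $\Pi$ be any finite composition of these kernels. Then $\Pi\mathcal M\subseteq\mathcal M$, and*

$$\Pi(f_1f_2)\ge\Pi f_1\cdot\Pi f_2,\qquad f_1,f_2\in\mathcal M. \tag{5.3}$$

*In particular, decreasing convex sets are positively correlated under $\Pi(V,\cdot)$ for every $V$.*

PROOF. If $\Pi_1$ and $\Pi_2$ have both properties, then so does $\Pi_1\Pi_2$, because

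$$\Pi_1\Pi_2(f_1f_2)\ge\Pi_1(\Pi_2f_1\cdot\Pi_2f_2)\ge\Pi_1\Pi_2f_1\cdot\Pi_1\Pi_2f_2.$$

It thus suffices to treat each kernel separately. Since each has densities, it suffices to consider the functions $\gamma_K$.

For the inverse Wishart kernel, (3.7) and Lemma 2.5(ii) give $\Pi\gamma_K\in\mathcal M$. Each $\gamma_L$ is decreasing by Theorem 2.3, so (5.3) follows from (3.6).

For the heat kernel, (5.1) gives in the limit $P_t\gamma_K(V)=\mathbb P(V^{1/2}ZQ_t^{1/2}\in K)$. This function belongs to $\mathcal M$ by Lemma 2.5(ii), and (5.3) is contained in (5.2).

For the Wishart kernel, let $X=V^{1/2}Z$, with $Z$ of size $n\times k$. Then $\gamma_K(XX')=\mathbb P(XZ_1\in K\mid X)$. Hence $\Pi\gamma_K(V)=\mathbb P(V^{1/2}ZZ_1\in K)$, which belongs to $\mathcal M$. Also,

$$\Pi(\gamma_K\gamma_L)(V)=\mathbb P(XZ_1\in K,\ XZ_2\in L).$$

Apply Theorem 2.4 to $X$ conditionally on $(Z_1,Z_2)$. The independence of $Z_1$ and $Z_2$ then gives (5.3). □

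**6. Applications.** We give four consequences of the preceding results.

6.1. *Matrix-variate $t$ distributions and Grassmannians.*

PROOF OF THEOREM 1.5. We may assume that $K$ and $L$ are closed. Put $\nu=2p-m>n-1$, let $W\sim\mathcal W_n(\nu,I)$ be independent of $Z$, and set $V=W^{-1}$. The density of $V^{1/2}Z$ at $X$ is proportional to

$$\int_\Omega(\det W)^{(\nu+m-n-1)/2}\exp\bigl(-\tfrac12\operatorname{tr}W(I+XX')\bigr)\,dW,$$

and hence to $\det(I+XX')^{-p}$. Therefore

$$\sigma(K\cap L)=\mathbb E\gamma_{K\cap L}(V)\ge\mathbb E[\gamma_K(V)\gamma_L(V)]\ge\mathbb E\gamma_K(V)\,\mathbb E\gamma_L(V)=\sigma(K)\sigma(L).$$

The first inequality is Theorem 2.4, and the second is Theorem 3.3. □

For $p=(n+m)/2$ we have $\nu=n$, and $\sigma$ is the law of $X=Z_1^{-1}Z_2$, where $Z_1$ is $n\times n$ and $Z_2$ is $n\times m$. The row space of $(I,X)$ is that of $(Z_1,Z_2)$, and so it is uniformly distributed. Thus the uniform measure on the Grassmannian of $n$-planes in $\mathbb R^{n+m}$ satisfies the correlation inequality for sets which are symmetric and convex in the chart $X$. The case $n=1$ is the inequality on the hemisphere due to Eskenazis, Nayar and Tkocz (2018).

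6.2. *Coverage by random ellipsoids.* For $W\sim\mathcal W_n(\nu,\Sigma)$, let $\mathcal E=\{x:x'W^{-1}x\le1\}$. For integer $\nu$, this is the image of the unit ball of $\mathbb R^\nu$ under a matrix with independent $N(0,\Sigma)$ columns.

PROPOSITION 6.1. *For $\nu>n-1$ and any sets $S_1,S_2\subseteq\mathbb R^n$,*

$$\mathbb P(\mathcal E\supseteq S_1\cup S_2)\ge\mathbb P(\mathcal E\supseteq S_1)\,\mathbb P(\mathcal E\supseteq S_2).$$

PROOF. The event $\mathcal E\supseteq S_j$ is increasing in $W$ and is defined by linear inequalities in $W^{-1}$. So Theorem 1.1 applies. □

6.3. *Tests with a common error matrix.* Kimball (1951) proved that $F$ tests with independent numerators and a common denominator are positively dependent. Dykstra (1979) obtained the corresponding bound on the overall significance level in the multivariate analysis of variance, for the four classical criteria. Noncentral hypothesis matrices lack the orthogonal invariance of the null case. For two of the criteria, the following result dispenses with it.

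PROPOSITION 6.2. *Let $W\sim\mathcal W_n(\nu,\Sigma)$, $\nu>n-1$. Let $H_1,\ldots,H_k$ be positive semidefinite random matrices with arbitrary distributions, such that $W,H_1,\ldots,H_k$ are independent. For each $j$, let $\mathcal A_j$ be one of the events*

$$\{\operatorname{tr}(H_jW^{-1})\le c_j\},\qquad\{\lambda_{\max}(H_jW^{-1})\le c_j\}.$$

*Then*

$$\mathbb P\Bigl(\bigcap_j\mathcal A_j\Bigr)\ge\prod_j\mathbb P(\mathcal A_j)\qquad\text{and}\qquad\mathbb P\Bigl(\bigcap_j\mathcal A_j^c\Bigr)\ge\prod_j\mathbb P(\mathcal A_j^c).$$

PROOF. For fixed $H_j$, both statistics are increasing convex functions of $W^{-1}$. Thus $f_j(W)=\mathbb P(\mathcal A_j\mid W)$ is a mixture of indicator functions of increasing sets satisfying (a). By Theorem 1.1, $f_1$ is positively correlated with each of the increasing functions $\prod_{j\ge2}f_j$ and $-\prod_{j\ge2}(1-f_j)$. The events are conditionally independent given $W$, so both inequalities follow by induction. □

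In particular, the probability that all the tests reject is at least the product of their powers.

6.4. *Matrix beta distributions.*

PROPOSITION 6.3. *Let $\nu>n-1$ be real and let $k\ge n$ be an integer. Suppose that $B$ has density proportional to*

$$(\det B)^{(\nu-n-1)/2}\det(I-B)^{(k-n-1)/2}$$

*on $\{B\in\Omega:I-B\in\Omega\}$. Then any two increasing sets satisfying* (a), *and any two distribution functions, are positively correlated under the law of $B$.*

PROOF. Draw $V$ from $\mu_{\nu,I/2}$, and then draw $Y$ from $\mathcal W_n(k,V)$. Integrating out $V$ shows that $Y$ has density proportional to

$$(\det Y)^{(k-n-1)/2}\det(I+Y)^{-(\nu+k)/2}.$$

The map $B\mapsto B^{-1}-I$ has Jacobian $(\det B)^{-(n+1)}$, so $(I+Y)^{-1}$ has the law of $B$. If $U$ is increasing and satisfies (a), then $\{Y\in\Omega:I+Y\in U^{-1}\}$ is decreasing and convex. Now apply Theorem 5.2. □

**7. Remarks on other cones and higher orders.** The proof of Theorem 1.1 carries over to complex Wishart matrices, whose density is proportional to $(\det W)^{\nu-n}e^{-\operatorname{tr}\Psi W}$ with $\nu>n-1$. Transposes become adjoints, and the entries of $Z_i$ and $B_t$ are given independent standard real and imaginary parts. The factor $n+1$ in the proof of Lemma 2.2 becomes $2n$, so that $c=n-\nu$. The term $m/4$ in the equation for $Y_t$ becomes $m/2$, and the bound $nm$ becomes $2nm$. Once again, $c<1$ is exactly the condition $\nu>n-1$. The argument depends on rectangular Gaussian matrices, and we do not know whether the result holds on every symmetric cone.

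All the inequalities obtained here are of second order. The third-order inequality proposed by Richards (2004) is

$$2\mathbb E(f_1f_2f_3)-[\mathbb E(f_1f_2)\mathbb Ef_3+\mathbb E(f_1f_3)\mathbb Ef_2+\mathbb E(f_2f_3)\mathbb Ef_1]+\mathbb Ef_1\,\mathbb Ef_2\,\mathbb Ef_3\ge0.$$

As Lieb and Sahi (2022) point out, its original proofs have gaps, and to our knowledge it remains open on general distributive lattices. We have made no use of it. Whether it holds for three distribution functions of a Wishart matrix is a question that we leave open.
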